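# Sorting by Reversals within 21/16 + ε through Local-Search Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower bounds for the problem of sorting an unsigned permutation by the minimum number of reversals, and for its relaxation that asks for a maximum alternating-cycle decomposition of the breakpoint graph. Caprara, Lancia and Ng showed that their fast linear programming bound is at least 3/4 of a slower linear programming bound, and that this ratio is tight. We obtain a better ratio, and we obtain it with respect to the integer optimum.

For every fixed ε > 0, we construct in polynomial time a linear program of linear size whose bound is at least 16/21 − ε times the alternating-cycle bound. It contains a constant number of cuts derived from locally optimal solutions. From it we derive a deterministic polynomial-time algorithm that computes a lower bound on the reversal distance, together with a sorting sequence at most 21/16 + ε times as long. The best published approximation ratio was 11/8. The exponent of the running time depends on ε.

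**Key words:** sorting by reversals, alternating-cycle decomposition, linear programming relaxation, local search, approximation algorithm.

## 1 Introduction

A *Linear Programming* (LP) relaxation of a hard problem is useful if it can be solved efficiently and its value is close to the optimum. The second property is usually the harder one to prove. For packing problems, moreover, good guarantees often come from local search, which does not use an LP at all. In this paper the two methods help each other. Local optima supply cuts for an LP, and the LP solution tells the local search which objects to prefer.

Our problem is *Sorting By Reversals* (SBR). A *reversal* inverts the order of a segment of a permutation π of {1, …, n}. SBR asks for a shortest sequence of reversals that turns π into the identity, and the length d(π) of such a sequence is the *reversal distance*. The problem arises when two genomes are compared and the orientation of their genes is unknown.

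SBR is NP-hard [6] and APX-hard [5]. Approximation ratios of 2, 7/4 and 3/2 were obtained in [18], [1] and [12]. The best published ratio is 11/8, due to Berman, Hannenhalli and Karpinski [4].

Most work on SBR relies on the lower bound b(π) − c(π), where b(π) counts breakpoints and c(π) is the optimum of the *Alternating-Cycle Decomposition* (ACD) problem. This bound is also the unsigned double-cut-and-join distance of π [11]. It was approximated within 33/23 + ε in [8], within about 1.4193 in [20], and within 17/12 + ε in [11]. For the double-cut-and-join distance, Sun, Jiang, Wang and Zhu [23] recently reached 4173/3035 + ε ≈ 1.37496, and a randomized fixed-parameter algorithm achieves 4/3 + ε [17]. An analysis that gives no credit to cycles with four or more black edges cannot go below 4/3.

Caprara, Lancia and Ng [7] considered two LP relaxations of ACD. They proved that the bound given by the faster one is at least 3/4 of the bound given by the other. This compares two relaxations with each other, and leaves open how far they are from b(π) − c(π) and d(π). For every fixed ε > 0 we prove the following.

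- An LP of linear size, constructed in polynomial time, gives a lower bound that is at least 16/21 − ε times b(π) − c(π) itself (Theorem 3). Note that 16/21 > 0.76.
- A corrected version of this bound is at least 16/21 − ε times d(π). It comes with a deterministic polynomial-time (21/16 + ε)-approximation algorithm for SBR (Theorem 5). Note that 21/16 = 1.3125 < 4/3.

The algorithms are of theoretical interest only, and we do not claim that 21/16 is tight.

The main observation is that two cycles can conflict only by disagreeing on the sign of some element. A locally optimal solution is poor only if it disagrees with the optimum on most signs. The LP estimates the optimal signs, and so allows us to steer the search away from such solutions.

Several ingredients come from earlier work. Our local search lemma combines the analyses of Hurkens and Schrijver [16], Berman and Fürer [3] and Cygan [13]; in particular, the removal of swaps that leave the objective unchanged follows [13]. Local search with weights 1 and 2 was also analyzed by Neuwohner [21]. The scheme of either rounding a point or cutting it off goes back to [9], and was recently applied to set packing in [24]. Connections between local search and strengthened packing LPs appear in [10, 22]. Our treatment of open blocks in Section 5 is modeled on that of strips of two elements in [15].

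The paper is organized as follows. Section 2 gives the definitions and recalls the known bounds. Section 3 introduces the LP and the cuts. Section 4 shows how to round the LP and proves the result for ACD. Section 5 transfers it to SBR.

## 2 SBR and Alternating-Cycle Decompositions

Extend π by π₀ = 0 and πₙ₊₁ = n + 1. Let Ĝ(π) be the graph on the nodes 0, …, n + 1 with *black* edges (πᵢ, πᵢ₊₁) and *grey* edges (i, i + 1), for i = 0, …, n. A *digon* consists of a black and a grey edge with the same endpoints. The *breakpoint graph* G(π) is obtained from Ĝ(π) by deleting all digons, and b(π) is its number of black edges.

We need a slightly larger class of graphs. A loopless graph with black and grey edges is *balanced* if every node has equally many black and grey edges, at most two of each, and no two edges of the same color are parallel. We write b for the number of black edges.

A *trail* is a closed walk that alternates colors and repeats no edge. An *alternating cycle*, or simply a *cycle*, is a trail C with k_C ≥ 2 black edges. Thus digons are trails but not cycles. A *packing* is a set of edge-disjoint cycles. ACD asks for the maximum size c(G) of a packing, and we put c(π) = c(G(π)).

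**Theorem 1** *([1], [18]) For every permutation π, d(π) ≥ b(π) − c(π).*

Let c\*(π) be the maximum value of a fractional packing of cycles in G(π). Let c̃(π) be the corresponding value when closed alternating walks that repeat edges are also allowed. The result that we improve is Theorem 12 of [7].

**Theorem 2** *([7]) For every permutation π, b(π) − c̃(π) ≥ (3/4)(b(π) − c\*(π)), and the constant 3/4 is best possible.*

A *transition* consists of a node together with one black and one grey edge incident with it. A cycle C has 2k_C transitions. A *signing* σ pairs the black edges with the grey edges at every node; there are two possible pairings at a node of degree 4. A signing splits the edge set into trails, and every packing is contained in the set of trails of some signing.

A *flip* of C under σ is a transition of C that σ does not choose. A cycle with no flips is a trail of σ. A cycle with j ≥ 1 flips shares edges with at most j trails of σ. If j = 1, it is a proper stretch of consecutive edges of one trail.

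A cycle is *minimal* if no shorter cycle occurs in it as a stretch. It is *short* if it is minimal and k_C ≤ 5. Each edge lies in a bounded number of short cycles.

**Remark 1** *There is a signing σ\* with c(G) cycles among its trails, under which no cycle has exactly one flip. All cycles of σ\* are minimal.*

**Proof.** Among the signings with c(G) cycles, take one with the most trails. If C had exactly one flip, changing the pairing at that node would split a trail into C and another trail. This would add a trail without decreasing the number of cycles. Finally, a cycle occurring as a proper stretch of a trail has exactly one flip. □

## 3 An LP Relaxation with Local-Search Cuts

Throughout Sections 3 and 4, G is a balanced graph with b ≥ 1 and ε > 0 is a fixed rational number. Sums over C range over the short cycles, and y⁺ = max{y, 0}.

### 3.1 The LP relaxation

Introduce a variable x_C ≥ 0 for every short cycle and a variable p_τ ≥ 0 for every transition. Put z = b − Σ k_C x_C. The LP is

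$$\max\ \bar c(x)=\sum_C x_C+\frac z6 \tag{1}$$

subject to

$$\sum_{\tau\text{ at }v,\ e\in\tau}p_\tau=1\qquad\text{for each edge } e \text{ and endpoint } v \text{ of } e, \tag{2}$$

$$\sum_{C\ni\tau}x_C\le p_\tau\qquad\text{for each transition }\tau. \tag{3}$$

It has O(b) variables and constraints. At a node of degree 4, the two transitions of one pairing have a common value p, and the other two have value 1 − p. At a node of degree 2 the only transition has value 1.

The slacks of (3) add up to 2z. Hence z ≥ 0 and c̄(x) ≤ b/2. The incidence vector of σ\* is feasible and has value at least c(G), because each cycle of σ\* that is not short has at least six black edges.

For G = G(π), every feasible x is a fractional packing and z ≤ b − Σ x_C. Therefore b − c̄(x) ≥ (5/6)(b − c\*(π)). So it is easy to exceed the constant in Theorem 2. The difficulty lies in replacing c\*(π) by c(π).

### 3.2 Local search with ranks

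Give each short cycle a *rank* r_C ∈ {0, 1, 2, 3}. Let 𝓕 be the set of cycles of positive rank, and give C ∈ 𝓕 the *weight* φ_C = r_C − 1. We write r(S) and φ(S) for sums over a set S.

For a packing A ⊆ 𝓕 and a set S ⊆ 𝓕 ∖ A, let N(S) be the set of cycles of A that share an edge with a cycle of S. We call A *ℓ-optimal* if every packing S ⊆ 𝓕 ∖ A with |S| ≤ ℓ satisfies one of the following:

- φ(S) < φ(N(S));
- φ(S) = φ(N(S)) and |S| ≤ |N(S)|.

If S violates this condition, replacing N(S) by S increases (φ(A), |A|) lexicographically. This can happen only O(b²) times. Moreover, S may be chosen so that S ∪ N(S) is connected in the intersection graph of the short cycles. That graph has bounded degree, so it has polynomially many connected sets of size O(log b). Hence an ℓ-optimal packing can be found in polynomial time when ℓ = O(log b).

**Lemma 1** *([3]) A multigraph with v ≥ 1 nodes and at least (1 + 1/q)v edges has a subgraph with O(q log(v + 1)) edges and with more edges than nodes.*

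**Lemma 2** *There is a constant R = R(ε) with the following property. Let A be ℓ-optimal for ℓ = ⌈R log₂(b + 2)⌉, and let O ⊆ 𝓕 be any packing. For a ∈ A, let d_a be the number of cycles of O that share an edge with a. Then*

$$r(O)\le\sum_{a\in A}\bigl(r_a-2+\max\{2,d_a\}\bigr)+\varepsilon b .$$

**Proof.** A cycle of A ∩ O contributes equally to both sides and meets no other cycle of A ∪ O. So assume A ∩ O = ∅. Let H be the bipartite intersection graph of A and O. It has at most b nodes, and its degrees are at most 10.

Fix an even integer q ≥ max{4, 7/ε}, and put mᵢ = (12q)ⁱ for 0 ≤ i ≤ q. We take R large with respect to q and m_q.

For S ⊆ O put g(S) = φ(S) − φ(N(S)). The function g is supermodular, and g(S) ≤ 0 whenever |S| ≤ ℓ. Call S *neutral* if |S| ≤ ℓ and g(S) = 0. If Y is neutral, then

$$g(X\cup Y)\ge g(X)+g(Y)-g(X\cap Y)\ge g(X).$$

Thus g is nonnegative on every union of neutral sets.

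*Claim.* Let X be a union of neutral sets of size at most m, and let S ⊆ O. Then there is a set S⁺ with S ⊆ S⁺ ⊆ O, |S⁺| ≤ 12m|S| and g(X ∪ S) − g(X) ≤ g(S⁺).

To prove the claim, consider the at most 11|S| members of (S ∩ X) ∪ (N(S) ∩ N(X)). For each of them, select one of the given neutral sets that contains it or is adjacent to it. Let X₀ be the union of the selected sets, and put S⁺ = X₀ ∪ S. Then

$$g(X\cup S)-g(X)=g(S^+)-g(X_0)\le g(S^+),$$

as claimed.

Let Uᵢ be the union of all neutral sets of size at most mᵢ. These sets are nested, so |Uᵢ₊₁ ∖ Uᵢ| ≤ b/q for some i < q. Fix this i and put U = Uᵢ. The cycles of Uᵢ₊₁ ∖ U contribute at most 3b/q to r(O). We treat U and O′ = O ∖ Uᵢ₊₁ separately.

*The cycles of U.* Add the neutral sets forming U one at a time. The claim shows that g never increases, so φ(U) ≤ φ(N(U)).

Consider a connected component of the subgraph of H induced by U ∪ N(U), with sides O_Q and A_Q. The intersection of O_Q with any of the neutral sets forming U is neutral, since g is additive over components. Hence g(O_Q) ≥ 0.

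If |O_Q| ≤ q, then ℓ-optimality gives |O_Q| ≤ |A_Q|. Otherwise connectivity gives |O_Q| ≤ 1 + Σ_{a∈A_Q}(d_a − 1), and there are at most b/q components of this kind. Therefore

$$r(U)=\varphi(U)+|U|\le\sum_{a\in N(U)}\bigl(r_a-2+\max\{2,d_a\}\bigr)+b/q .$$

*The cycles of O′.* Put A′ = A ∖ N(U). For S ⊆ O′ put

$$g'(S)=g(U\cup S)-g(U)=\varphi(S)-\varphi(N(S)\cap A').$$

By the claim, g′(S) ≤ 0 if |S| ≤ ℓ/(12mᵢ). Moreover, g′(S) < 0 if 1 ≤ |S| ≤ q. Indeed, S⁺ then has at most mᵢ₊₁ members and is not contained in Uᵢ₊₁, so it is not neutral.

In particular, the neighbors in A′ of any o ∈ O′ have total weight at least r_o. So o has at least r_o neighbors of positive weight in A′, with three exceptions. In each exception it has r_o − 1 such neighbors:

1. r_o = 3, and the weights of these neighbors are 2, 2;
2. r_o = 3, and the weights are 2, 1;
3. r_o = 2, and the only weight is 2.

Form a multigraph J whose nodes are the cycles of weight 2 in A′. An exception of type 1 is an edge of J. An exception of type 2 or 3 is a *mark* on its neighbor of weight 2. A set S of e edges and μ marks that touches v nodes of J has g′(S) ≥ 2e + μ − 2v. Hence J has no circuit with at most q edges, and any two marks are at distance at least q − 1.

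A component of J with fewer than q nodes is therefore a tree with at most one mark. It carries no more exceptions than it has nodes.

Suppose the other components have v nodes in total. By Lemma 1 and the choice of R, they have at most (1 + 1/q)v edges. The balls of radius q/2 − 1 around their marks are disjoint and have at least q/2 nodes each. So these components carry at most 2v/q marks.

Altogether there are at most |V(J)| + 3b/q exceptions, and

$$r(O')\le\sum_{a\in A',\,r_a\ge2}d_a+|V(J)|+3b/q\le\sum_{a\in A'}\bigl(r_a-2+\max\{2,d_a\}\bigr)+3b/q .$$

The three error terms add up to 7b/q ≤ εb. □

### 3.3 The cuts

Define the *load* of a short cycle C by

$$\lambda_C=2x_C+\sum_{\tau\in C}(1-p_\tau).$$

For any ranks, and any packing A that is ℓ-optimal as in Lemma 2, we call the following linear inequality a *cut*:

$$\sum_C r_Cx_C\le\sum_{a\in A}(r_a-2+\lambda_a)+\varepsilon b. \tag{4}$$

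**Lemma 3** *The incidence vector of σ\* satisfies every cut.*

**Proof.** Apply Lemma 2 with O equal to the set of cycles of σ\* that belong to 𝓕. If a ∈ O, then d_a = 1 and λ_a = 2. Otherwise λ_a is the number of flips of a. This number is at least d_a, and it is at least 2 by Remark 1. In both cases max{2, d_a} ≤ λ_a. □

## 4 Rounding the LP Relaxation

Fix a feasible solution (x, p) of (1)–(3). We construct two packings from it. The first is good when the values p_τ are close to 1/2, and the second compensates when they are not.

### 4.1 A packing from local search

For each short cycle put f_C(0) = 0 and

$$f_C(r)=r\,x_C-(r+\lambda_C-6)^+,\qquad r=1,2,3 .$$

Choose the rank r_C so as to maximize f_C(r), and let f_C be the maximum. Compute an ℓ-optimal packing A for these ranks.

Suppose that (x, p) violates the resulting cut (4) by at most εb. Since r_a − 2 + λ_a ≤ 4 + (r_a + λ_a − 6)⁺, we get

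$$\sum_C f_C\le 4|A|+2\varepsilon b. \tag{5}$$

For orientation, suppose that all p_τ equal 1/2. Then λ_C ≤ k_C + 1, so the rank 5 − k_C incurs no penalty, and (5) alone would lead to the ratio 5/4.

### 4.2 A packing from a random signing

Given a signing σ, the *score* of a short cycle C is 1 if C has no flips, 1/2 if k_C = 2 and C has one flip, and 0 otherwise.

**Lemma 4** *From any signing one can compute a packing whose size is at least the total score.*

**Proof.** Each cycle of positive score lies within one trail Z, so we treat the trails separately. If Z is short, then by minimality it is the only such cycle within Z, and we take it.

Otherwise the total score within Z is m/2, where m is the number of closed proper stretches of four edges. If m ≤ 1 there is nothing to prove. So let m ≥ 2. Write the nodes of Z cyclically as v₀, v₁, …. A closed stretch of four edges starts at position i if vᵢ = vᵢ₊₄.

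Two such stretches cannot start at consecutive positions, since this would give parallel edges of the same color. Taking every second one, we obtain ⌊m/2⌋ edge-disjoint cycles. This settles the case of even m.

Let m ≥ 3 be odd. The trail has at least 2m edges. If it had exactly 2m, the starts would occur at every second position. The equations vᵢ = vᵢ₊₄ would then place all m starts at one node, but a node is visited at most twice. Hence Z has at least 2m + 2 edges. After the (m − 1)/2 stretches are removed, a trail with at least four edges remains, and we add it to the packing. □

Let β(p) be the point of the interval [−1/11, 1/11] closest to p/2 − 1/4. Note that β(1 − p) = −β(p).

Draw θ uniformly from [0, 1). At each node, choose a pairing whose transitions satisfy 11β(p_τ) > θ, if there is one. At the remaining nodes choose the pairings uniformly and independently. Transition τ is then chosen with probability (1 + 11β(p_τ))/2.

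Let ψ_C be the expected score of C. Only O(b) values of θ need to be tried, and each score depends on at most ten nodes. By the method of conditional expectations and Lemma 4, we can find in deterministic polynomial time a packing B with

$$|B|\ge\sum_C\psi_C. \tag{6}$$

**Lemma 5** *Let β₁ ≤ … ≤ β₂ₖ be the values β(p_τ) on the transitions of a short cycle C with k = k_C. Then*

$$\tfrac4{11}\psi_C\ge(\beta_1+\beta_2+\beta_3+\beta_4)^+\quad\text{if }k=2,$$

$$\tfrac4{11}\psi_C\ge\bigl(\beta_1+\tfrac25\beta_2+\tfrac25\beta_3+\tfrac15\beta_4\bigr)^+\quad\text{if }k=3 .$$

**Proof.** For k = 2, a cycle with j flips has score at least 1 − j/2. The expectation of j is 2 − (11/2)Σβᵢ, which gives the first bound.

For k = 3, let eᵢ be the sign of βᵢ if 11|βᵢ| > θ, and 0 otherwise. Then e₁ ≤ … ≤ e₆, and eᵢ has expectation 11βᵢ. It suffices to show that, given θ, the probability of no flips is at least one quarter of

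$$e_1+\tfrac25e_2+\tfrac25e_3+\tfrac15e_4 .$$

This expression is nonpositive if e₁ = −1 or e₄ ≤ 0. Otherwise exactly j ∈ {0, 1, 2, 3} of the eᵢ are 0, and the others are 1. The expression then equals 2, 1, 3/5 or 1/5, respectively, while the probability is at least 2⁻ʲ. □

### 4.3 Worst-case comparison of the lower bound and the optimum

To combine (5) and (6), we move value from cycles that use likely transitions to cycles that use unlikely ones. For 0 < p ≤ 1 put γ(p) = β(p)/p. Explicitly, γ(p) equals

- −1/(11p) on (0, 7/22];
- 1/2 − 1/(4p) on [7/22, 15/22];
- 1/(11p) on [15/22, 1].

In particular γ(p) ≤ 2/15 everywhere, and γ(p) ≤ 1/2 − 1/(4p) for p ≥ 7/22. By the inequality of arithmetic and geometric means, for every κ > 0,

$$\kappa p-\gamma(p)\ \ge\ \begin{cases}\sqrt\kappa-1/2, & p\ge 7/22,\\[2pt] 2\sqrt{\kappa/11}, & p\le 7/22.\end{cases} \tag{7}$$

Taking κ = 1 gives γ(p) ≤ p − 1/2. Also,

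$$x\,\gamma(p)\le\min\{1,2x\}\,\beta(p)\qquad\text{for }0<x\le p. \tag{8}$$

Indeed, x/p ≤ min{1, 2x} when β(p) ≥ 0, and x/p ≥ 2x when β(p) < 0.

For a cycle with x_C > 0, put Γ_C = Σ_{τ∈C} γ(p_τ).

**Lemma 6** *For every short cycle with x_C > 0,*

$$f_C+\tfrac4{11}\psi_C\ \ge\ x_C\Bigl(5-k_C-\tfrac4{11}(k_C-2)+\Gamma_C\Bigr).$$

**Proof.** We omit the subscript C. Let p₁ ≤ … ≤ p₂ₖ be the values of the transitions of the cycle. Put

$$t_i=p_i-\tfrac12,\qquad\beta_i=\beta(p_i),\qquad\gamma_i=\gamma(p_i),\qquad T=\sum_i t_i,\qquad\Delta=2x-1-T .$$

Then x ≤ p₁ ≤ 1/2 + T/(2k) and Γ ≤ T. Since λ = k + 1 + Δ, a positive rank 5 − k + j incurs the penalty (Δ + j)⁺. Rank 0 incurs none.

**First suppose that Δ ≤ 0.** Then f ≥ (5 − k)x. For k ≥ 3 we may also use rank 6 − k, whose penalty is (2x − T)⁺. Hence

$$f\ge(5-k+\eta)x,\qquad\text{where }\eta=\min\{1,(T/x-1)^+\}.$$

*Case k = 2.* By (8) and Lemma 5, xΓ ≤ (Σβᵢ)⁺ ≤ (4/11)ψ, as required.

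*Case k = 3.* We must show that x(Γ − η − 4/11) ≤ (4/11)ψ. This is clear if η = 1, since Γ ≤ 4/5. Otherwise, using x ≤ 1 and x ≤ 1/2 + t₁,

$$\eta\ge\tfrac35(T-x)\ge\tfrac35(t_2+\dots+t_6)-\tfrac3{10}.$$

Put hᵢ = γᵢ − (3/5)tᵢ. Since γᵢ ≤ tᵢ, we have hᵢ ≤ (2/5)γᵢ. By (7) with κ = 3/5, we also have hᵢ ≤ 4/5 − √(3/5) ≤ 7/275. Use the first bound for i = 2, 3, the second for i = 5, 6, and their average for i = 4. As 3/10 + (5/2)(7/275) = 4/11, we obtain

$$\Gamma-\eta-\tfrac4{11}\le\gamma_1+\tfrac25\gamma_2+\tfrac25\gamma_3+\tfrac15\gamma_4 .$$

Multiply by x, and apply (8) and Lemma 5.

*Case k ∈ {4, 5}.* It suffices to show that Γ ≤ 8/11 + η. We have Γ ≤ 4/3, so assume 8/11 < Γ ≤ 4/3. Then T > 0 and

$$\frac Tx\ge\frac{8T}{4+T}\ge\frac{8\Gamma}{4+\Gamma}\ge\frac32\,\Gamma .$$

Thus η ≥ min{1, (3/2)Γ − 1} ≥ Γ − 8/11.

**Now suppose that Δ > 0.** Put W = −T. From x ≤ 1/2 − W/(2k) we get Δ ≤ (1 − 1/k)W. Hence W > 0 and x < 1/2. Ranks 5 − k and 4 − k (rank 0 if k = 5) give

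$$f\ge(5-k)x-\min\{\Delta,x\}\qquad\text{if }\Delta\le1\text{ or }k\ge4. \tag{9}$$

*Case k = 2.* Here Δ ≤ W/2 ≤ 1. By (9), it suffices to show that min{Δ, x} ≤ −xΓ. Note that Δ = Σ(x/2 + 1/4 − pᵢ).

If x ≥ 7/22, then every pᵢ is at least 7/22, and

$$\frac x2+\frac14-p_i+x\gamma_i\le(p_i-x)\Bigl(\frac1{4p_i}-1\Bigr)\le0 .$$

Summing over i gives Δ ≤ −xΓ.

If x < 7/22, take κ = 16/9 for x ≤ 5/16, and κ = 9/4 otherwise. Since κx ≤ 1,

$$\min\{\Delta,x\}\le\kappa x\Delta+(1-\kappa x)x=x\sum_i L(p_i),\qquad L(p)=\frac14+\kappa\Bigl(\frac{1+x}4-p\Bigr).$$

It remains to check that L(p) ≤ −γ(p) for all p ≥ x. There are four possibilities.

- Let x ≤ 5/16 and p ≥ 7/22. Then L(p) ≤ 5/6 − (16/9)p. Apply (7) with κ = 16/9.
- Let x ≤ 5/16 and p < 7/22. From x ≤ p we get L(p) ≤ 25/36 − (4/3)p. Apply (7) with κ = 4/3, noting that (25/36)² < 16/33.
- Let x > 5/16 and p ≥ 7/22. From x < 1/3 we get L(p) ≤ 1 − (9/4)p. Apply (7) with κ = 9/4.
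- Let 5/16 < x ≤ p < 7/22. Then L(p) ≤ 1/4 + (9/16)(1 − 3p) ≤ 73/256 < 2/7 ≤ 1/(11p).

*Case k = 3.* We must show that 2 − f/x ≤ 4/11 − Γ. By (7) with κ = 25/16, we have −γ(p) ≥ 3/4 − (25/16)p for all p. Hence

$$\frac4{11}-\Gamma\ge\frac4{11}+\frac{25W-3}{16}\ge\frac{25W+1}{16}.$$

- If W > 3/2, the right-hand side exceeds 2, and f ≥ 0 suffices.
- If 3/5 < W ≤ 3/2, then Δ ≤ 1 and the right-hand side exceeds 1, so (9) suffices.
- If W ≤ 3/5, then (9) applies, and x ≤ (3 − W)/6 gives

$$\frac\Delta x=2-\frac{1-W}x\le\frac{4W}{3-W}\le\frac53\,W\le\frac{25W+1}{16}.$$

*Case k ∈ {4, 5}.* Since −Γ ≥ W, it suffices by (9) to show that min{Δ/x, 1} ≤ 8/11 + W. This is clear for W ≥ 1/2. For W < 1/2 we have Δ/x = 2 − (1 − W)/x ≤ 2W ≤ 1/2 + W. □

**Lemma 7** *Given a feasible solution (x, p) of (1)–(3), one can find in polynomial time either a cut that it violates by more than εb, or a packing P with*

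$$b-|P|\le\Bigl(\frac{21}{16}+\varepsilon\Bigr)\bigl(b-\bar c(x)\bigr).$$

**Proof.** Compute A and B as above. If the cut of A is violated by more than εb, return it. Otherwise (5) holds, and we let P be the larger of A and B.

Put y_τ = Σ_{C∋τ} x_C. For p_τ > 0 we have

$$y_\tau\gamma(p_\tau)\ge\beta(p_\tau)-\tfrac2{15}(p_\tau-y_\tau).$$

For p_τ = 0 the right-hand side is negative and τ contributes nothing to Σ x_C Γ_C. The values β(p_τ) add up to 0 at a node of degree 4, and are positive at a node of degree 2. Since the slacks of (3) add up to 2z, we get Σ x_C Γ_C ≥ −(4/15)z.

Now sum Lemma 6 over the cycles with x_C > 0; for the other cycles f_C and ψ_C are nonnegative. By (5) and (6),

$$\frac{48}{11}|P|+2\varepsilon b\ \ge\ \sum_C\frac{63-15k_C}{11}\,x_C-\frac4{15}z\ =\ \frac{63\,\bar c(x)-15\,b}{11}+\Bigl(\frac9{22}-\frac4{15}\Bigr)z .$$

The last term is nonnegative. Therefore b − |P| ≤ (21/16)(b − c̄(x)) + εb/2. Finally, b/2 ≤ b − c̄(x). □

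The complete algorithm is given in Figure 1.

```
algorithm RoundOrCut(G);
begin
  for ν := ⌊b/2⌋ downto 0 do begin
    let Q be the set of feasible solutions of (1)-(3) of value ≥ ν;
    while Q is not empty do begin
      let (x,p) be the point of Q of minimum Euclidean norm;
      apply Lemma 7 to (x,p);
      if a packing P is found then return P
      else intersect Q with the cut found
    end
  end
end.
```

Figure 1: The algorithm for ACD.

**Theorem 3** *For every fixed ε > 0 there is a deterministic polynomial-time algorithm that, given a balanced graph G with b black edges, finds O(1/ε²) cuts and a packing P with the following property. If ĉ is the optimal value of LP (1)–(3) with these cuts added, then*

$$\lceil b-\hat c\rceil\ \le\ b-c(G)\ \le\ b-|P|\ \le\ \Bigl(\frac{21}{16}+\varepsilon\Bigr)\lceil b-\hat c\rceil .$$

**Proof.** Minimum-norm points of polytopes can be computed in polynomial time [19]. Let w and w′ be two consecutive points for the same ν. Since w′ lies in the polytope over which w minimizes the norm,

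$$\|w'\|^2\ge\|w\|^2+\|w'-w\|^2 .$$

The cut added in between has O(b) coefficients, each at most 3 in absolute value. It is violated by more than εb at w and is satisfied at w′. Hence ‖w′ − w‖² = Ω(ε²b). All points have squared norm O(b), so O(1/ε²) cuts are generated for each ν.

By Lemma 3, Q never becomes empty when ν ≤ c(G). So the algorithm returns a packing for some ν, and b − |P| ≤ (21/16 + ε)(b − ν).

Output the cuts generated for ν + 1, or no cuts if ν = ⌊b/2⌋. Then ĉ < ν + 1, which gives b − ν ≤ ⌈b − ĉ⌉. By Lemma 3, we also have ĉ ≥ c(G). □

For G = G(π), this improves Theorem 2 in two respects. The constant 3/4 becomes 16/21 − ε, and the fractional optimum c\*(π) is replaced by the integer optimum c(π).

## 5 An Algorithm for SBR from the Algorithm for ACD

There are permutations with b(π) − c(π) = (2/3)d(π) (see [6] and Theorem 2 of [7]). Thus Theorem 3 does not transfer to SBR directly. We show that, up to a small error, the discrepancy is confined to short segments that can be solved by enumeration.

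### 5.1 Signed permutations and blocks

The signings of Ĝ(π) correspond to the ways of giving signs to the elements of π. A positive element i has its left black edge paired with its grey edge to i − 1. Let d(σ) be the distance of the resulting signed permutation, where a reversal also changes the signs in the reversed segment. Then d(π) is the minimum of d(σ) over all σ. Let tr(σ) be the number of trails of σ, digons included.

A *block* I is a segment πᵢ, …, πⱼ with i < j whose elements are, in some order, the integers between πᵢ and πⱼ inclusive. Its *length* is |I| = j − i. Its edges are the |I| black and |I| grey edges that join its elements. Only its two *ends* πᵢ and πⱼ can meet other edges. A signing *closes* an end if it pairs the two edges of I at that end.

The theory of Hannenhalli and Pevzner [14] (see also [2]) groups the trails of σ into *components*. Each component spans a block with closed ends and contains the first and last black edges of that block. Two such spans are nested or edge-disjoint. A component other than a digon is *unoriented* if each of its trails traverses all of its black edges in the same direction.

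Call a block *bad* if it is the span of an unoriented component and contains the span of no other unoriented component. Let u(σ) be the number of bad blocks. We use two consequences of this description.

- **(B1)** Bad blocks are edge-disjoint and have closed ends. Whether a block is bad depends only on the pairings at its nodes.
- **(B2)** Suppose one trail passes through both ends of a bad block. Then the ends cut it into two paths, one beginning and ending with black edges and the other with grey edges.

Property (B2) holds because the first and last black edges are traversed in the same direction.

The *hurdles* of [14] are the components spanning bad blocks, and possibly one more. The distance formula of [14] is n + 1 − tr(σ), plus the number of hurdles, plus a term equal to 0 or 1. It therefore gives the following.

**Theorem 4** *([14]) An optimal sorting sequence for a signed permutation can be found in polynomial time, and*

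$$0\le d(\sigma)-\bigl(n+1-\operatorname{tr}(\sigma)+u(\sigma)\bigr)\le2 .$$

Fix a positive integer K, and put E = 2(n + 1)/K.

**Lemma 8** *One can find in polynomial time a family 𝓘 of node-disjoint blocks of length at most 2K with the following property. In any set of edge-disjoint blocks, at most E are not contained in a member of 𝓘.*

**Proof.** The union of two blocks with a common node is a block. To see this, suppose that neither contains the other. Their value ranges then overlap, and the two outer ends are the extreme values of the union.

Call a block *small* if its length is at most K. We build 𝓘 from left to right. Among the small blocks lying strictly to the right of all members built so far, take one that starts leftmost. While the current block has length less than K, and some small block starts in it and ends beyond it, replace the current block by their union. Then add the current block to 𝓘.

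Every small block starts in some member. If it is not contained in that member, then the member has length at least K, and the small block contains the black edge that follows the member. Among edge-disjoint blocks, at most (n + 1)/K are of this kind, and at most (n + 1)/K are not small. □

### 5.2 The reduced graph

For I ∈ 𝓘, consider all signings ω of the subgraph formed by the edges of I. In these signings both ends are closed. Let v(ω) be the number of trails minus the number of bad blocks, and let v_I be the maximum of v(ω).

Call I *open* if, for some maximizer, I itself is bad and both of its ends lie on one trail. Fix a maximizer ω_I, of this kind if I is open. For fixed K, all of this takes constant time per member.

Construct G′ from Ĝ(π) as follows. Delete the edges of all members of 𝓘, and join the ends of each open member by a *new digon*. The graph G′ is balanced. Let b′ be its number of black edges, and put

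$$D=n+1-b'-\sum_{I\in\mathcal I}v_I .$$

A member contributes |I| − v_I to D if it is not open, and |I| − v_I − 1 if it is open. An open member has v_I ≤ |I| − 1, so D ≥ 0.

**Lemma 9** *We have d(π) ≥ D + b′ − c(G′) − E. Moreover, from any packing P in G′ one can compute a signing σ with d(σ) ≤ D + b′ − |P| + E + 2.*

**Proof.** Take a signing σ with d(σ) = d(π). We pass from Ĝ(π) to G′ one member at a time, maintaining a signing. Let M be the number of its trails other than new digons, and let u_I be the number of bad blocks of σ within I. We claim that the step for I decreases M by at most v_I + u_I.

The members are node-disjoint, so the pairings at the nodes of I are still those of σ. Let ω be obtained from them by closing both ends. Let h be the number of trails of ω that pass through an end not closed by σ.

Let h′ be the number of blocks in I that are bad for ω but not for σ. By (B1), each of them contains an end not closed by σ, and hence contains one of these h trails. So h′ ≤ h. The number of trails of σ lying within I is therefore

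$$\operatorname{tr}(\omega)-h\ \le\ v(\omega)+u_I+h'-h\ \le\ v_I+u_I. \tag{10}$$

Call a trail *mixed* if it has edges both in I and outside I. There are at most two mixed trails. By default, we delete the edges of I and pair the outside edges at each end. If I is open, we add its new digon as a separate trail. If there is at most one mixed trail, this loses only the trails counted in (10).

Suppose there are two mixed trails. Then neither end is closed, and each mixed trail consists of one inside path and one outside path.

- If h = 2, each of these paths returns to the end where it starts. The default step leaves two trails in place of the mixed ones.
- If h = 1, the default step loses one further trail. This is affordable unless equality holds throughout (10).

In the remaining case, v(ω) = v_I and h′ = h = 1. A bad block of ω then contains a trail through both ends of I, so that block is I. Thus I is open. By (B2), we may replace the two inside paths by the black and the grey edge of the new digon, and both mixed trails survive. This proves the claim.

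At the end, M ≥ tr(σ) − u(σ) − Σ v_I. The digons of Ĝ(π) are edge-disjoint blocks, so at most E of them remain in G′. Hence M ≤ c(G′) + E, and the first assertion follows from Theorem 4.

For the second assertion, extend P to a signing of G′. Restore each member I, using ω_I at its inner nodes. If I is not open, close its ends. If I is open, substitute the two paths of (B2) for the edges of its new digon. Let σ be the resulting signing.

The cycles of P give |P| trails of σ that do not lie within members. Within each member I, the number of trails minus the number of bad blocks is v_I. This is clear if both ends are closed. Otherwise I is open. In that case one trail of ω_I is lost, and so is its only bad block, which is I itself.

At most E bad blocks are not contained in members. Hence tr(σ) − u(σ) ≥ |P| + Σ v_I − E, and Theorem 4 applies. □

### 5.3 The approximation ratio

**Theorem 5** *For every fixed ε > 0 there is a deterministic polynomial-time algorithm that, given a permutation π, computes a number Λ ≤ d(π) and a sequence of at most (21/16 + ε)Λ reversals that sorts π.*

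**Proof.** Let L be a large integer depending only on ε, and put d = d(π). By trying all sequences of fewer than L reversals, we solve the instance exactly if d < L. So assume d ≥ L.

A *strip* is a maximal segment of π that contains no black edge of G(π). Shorten every strip with more than L elements to exactly L elements, by deleting inner elements, and relabel. Let π′ be the resulting permutation and n′ its size.

Deleting elements does not increase the distance, so d(π′) ≤ d. A reversal removes at most two breakpoints, so

$$n'+1\le L\,(b(\pi)+1)\le L(2d+1)\le3Ld .$$

Apply Section 5.2 to π′ with K = L², which gives E ≤ 6d/L. Apply Theorem 3 to G′ with accuracy 1/L, and put

$$\Lambda=D+\lceil b'-\hat c\rceil-E .$$

By Lemma 9, Λ ≤ d. Since D ≥ 0, the same lemma yields a signing σ of π′ with

$$d(\sigma)\le\Bigl(\frac{21}{16}+\frac1L\Bigr)(\Lambda+E)+E+2\le\Bigl(\frac{21}{16}+\frac1L\Bigr)\Lambda+\frac{20\,d}L .$$

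It remains to restore the deleted elements. Call an element *aligned* if it is positive in an increasing strip or negative in a decreasing strip. The two elements added at the ends of the permutation count as aligned. An aligned element can be expanded into a run of consecutive elements that move together, at no cost in reversals.

A shortened strip with no aligned element contains L − 1 breakpoints of the signed permutation. Each reversal removes at most two of these, so there are at most 2d(σ)/(L − 1) such strips. In each of them, one extra reversal of a single element makes that element aligned.

We thus sort π with m ≤ d(σ)(L + 1)/(L − 1) reversals. Since d ≤ m,

$$\Bigl(\frac{L-1}{L+1}-\frac{20}L\Bigr)m\le\Bigl(\frac{21}{16}+\frac1L\Bigr)\Lambda .$$

For L large enough this gives m ≤ (21/16 + ε)Λ. □

## References

[1] V. Bafna and P.A. Pevzner, "Genome Rearrangements and Sorting by Reversals", *SIAM Journal on Computing* 25 (1996) 272–289.

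[2] A. Bergeron, J. Mixtacki and J. Stoye, "Reversal Distance without Hurdles and Fortresses", *Proceedings of CPM* (2004).

[3] P. Berman and M. Fürer, "Approximating Maximum Independent Set in Bounded Degree Graphs", *Proceedings of SODA* (1994) 365–371.

[4] P. Berman, S. Hannenhalli and M. Karpinski, "1.375-Approximation Algorithm for Sorting by Reversals", *Proceedings of ESA*, Lecture Notes in Computer Science 2461 (2002).

[5] P. Berman and M. Karpinski, "On Some Tighter Inapproximability Results", ECCC Report No. 29 (1998).

[6] A. Caprara, "Sorting Permutations by Reversals and Eulerian Cycle Decompositions", *SIAM Journal on Discrete Mathematics* 12 (1999) 91–110.

[7] A. Caprara, G. Lancia and S.K. Ng, "Sorting Permutations by Reversals through Branch-and-Price", *INFORMS Journal on Computing* 13 (2001). Theorem numbers refer to the version of July 1999.

[8] A. Caprara and R. Rizzi, "Improved Approximation for Breakpoint Graph Decomposition and Sorting by Reversals", *Journal of Combinatorial Optimization* 6 (2002) 157–182.

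[9] R.D. Carr, L. Fleischer, V.J. Leung and C.A. Phillips, "Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems", *Proceedings of SODA* (2000) 106–115.

[10] Y.H. Chan and L.C. Lau, "On Linear and Semidefinite Programming Relaxations for Hypergraph Matching", *Mathematical Programming* 135 (2012) 123–148.

[11] X. Chen, "On Sorting Unsigned Permutations by Double-Cut-and-Joins", *Journal of Combinatorial Optimization* 25 (2013) 339–351.

[12] D.A. Christie, "A 3/2 Approximation Algorithm for Sorting by Reversals", *Proceedings of SODA* (1998) 244–252.

[13] M. Cygan, "Improved Approximation for 3-Dimensional Matching via Bounded Pathwidth Local Search", *Proceedings of FOCS* (2013); arXiv:1304.1424.

[14] S. Hannenhalli and P.A. Pevzner, "Transforming Cabbage into Turnip: Polynomial Algorithm for Sorting Signed Permutations by Reversals", *Journal of the ACM* 46 (1999) 1–27.

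[15] S. Hannenhalli and P.A. Pevzner, "To Cut ... or Not to Cut (Applications of Comparative Physical Maps in Molecular Evolution)", *Proceedings of SODA* (1996) 304–313.

[16] C.A.J. Hurkens and A. Schrijver, "On the Size of Systems of Sets Every t of Which Have an SDR, with an Application to the Worst-Case Ratio of Heuristics for Packing Problems", *SIAM Journal on Discrete Mathematics* 2 (1989) 68–72.

[17] H. Jiang, L. Pu, L. Qingge, D. Sankoff and B. Zhu, "A Randomized FPT Approximation Algorithm for Maximum Alternating-Cycle Decomposition with Applications", *Proceedings of COCOON* (2018).

[18] J. Kececioglu and D. Sankoff, "Exact and Approximation Algorithms for Sorting by Reversals, with Application to Genome Rearrangement", *Algorithmica* 13 (1995) 180–210.

[19] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "The Polynomial Solvability of Convex Quadratic Programming", *USSR Computational Mathematics and Mathematical Physics* 20 (1980) 223–228.

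[20] G. Lin and T. Jiang, "A Further Improved Approximation Algorithm for Breakpoint Graph Decomposition", *Journal of Combinatorial Optimization* 8 (2004) 183–194.

[21] M. Neuwohner, "A 4/3-Approximation for the Maximum Leaf Spanning Arborescence Problem in DAGs", *Proceedings of IPCO* (2024).

[22] M. Singh and K. Talwar, "Improving Integrality Gaps via Chvátal–Gomory Rounding", *Proceedings of APPROX* (2010).

[23] C. Sun, H. Jiang, L. Wang and D. Zhu, "Can the 1.375 Approximation Ratio of Unsigned Genomes Distances be Improved?", conference paper (2025).

[24] "Settling the Approximability of k-Set Packing, k-Dimensional Matching, and k-Matroid Intersection", arXiv:2612.07662 (2026).
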